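# Sharp Sup-Norm Inequalities for the Target of the Misspecified Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for the Cox lasso measure excess risk against the minimizer of the expected partial likelihood loss, which is assumed to exist and to be bounded. We study the minimizer over all functions when hazards are not proportional. Suppose that no true hazard ratio ever exceeds $\Gamma$, and that a fraction $\pi$ of the population is still at risk when follow-up ends. We show that the minimizer exists, and that the least upper bound for the hazard ratios it reports is exactly $\Gamma^2\pi^{1-\Gamma}$. For censoring independent of the covariates, we prove the bound $e^{\Gamma-1}$ and find the worst log hazard ratio up to a universal factor, for all $\Gamma$ and $\pi$. In particular, the reported ratios can be exponentially larger than every true ratio even when the only censoring is at the end of the study.

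*AMS subject classification:* 62N02.

*Keywords:* Cox regression, least false parameter, margin condition, misspecification, non-proportional hazards.

## 1. Introduction

Finite sample theory for the lasso often allows the working model to be wrong, and compares the estimator with a population risk minimizer; see van de Geer (2008). Kong and Nan (2012) brought this formulation to Cox regression. They assumed that the minimizer exists, is unique, and is uniformly close to a bounded linear predictor. Kong et al. (2018) likewise assumed a bounded pseudo-true predictor. The issue does not arise when the Cox model is correct, as in Huang et al. (2013) and Underwood et al. (2025).

We work with the population loss of Kong and Nan (2012). A subject with covariate $X\in\mathscr X$, failure time $T$ and censoring time $C$ yields $Y=T\wedge C$ and $\Delta=1(T\le C)$. For a function $f$ on $\mathscr X$, put

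$$
\mu(t;f)=E\{1(Y\ge t)e^{f(X)}\},\qquad l(f)=-E\big[\Delta\{f(X)-\log\mu(Y;f)\}\big].
$$

Their target and excess risk are

$$
\bar f=\arg\min_{f\in\mathbf F}l(f),\qquad \mathcal E(f)=l(f)-l(\bar f),
$$

where $\mathbf F$ may be larger than the class used for fitting. We let $\mathbf F$ consist of all measurable $f$ with $E\{\Delta|f(X)|\}<\infty$ and $Ee^{f(X)}<\infty$. Adding a constant to $f$ does not change $l$, so the size of the target is measured by

$$
\operatorname{osc}(\bar f)=\operatorname{ess\,sup}\bar f(X)-\operatorname{ess\,inf}\bar f(X).
$$

This is the largest log hazard ratio that the target reports. If $X$ labels finitely many groups, then $\bar f$ is the limit of the ordinary Cox (1972) estimator fitted with group indicators (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989).

We ask the following question. *If no true hazard ratio exceeds $\Gamma$ at any time, how large can the hazard ratios of $\bar f$ be?*

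For two groups the answer is $\Gamma$, because the limit of the Cox estimator is a weighted average of the true time-varying ratios. This fact underlies the usual interpretation of a Cox coefficient as an average effect (Xu and O'Quigley, 2000). For more covariate values, the limit is characterized by estimating equations (Lin and Wei, 1989; Hjort, 1992), and it has been computed in particular models (Akhmedov, 2026). It is known from linear regression that averaging interpretations can fail with several groups (Goldsmith-Pinkham, Hull and Kolesár, 2024). We know of no published result that determines the extent of this failure for the Cox target.

Let follow-up end at $\tau$, with $P(Y\ge\tau)\ge\pi$. We prove that $\bar f$ exists, is unique up to a constant, and satisfies

$$
\exp\{\operatorname{osc}(\bar f)\}\le\Gamma^2\pi^{1-\Gamma}. \tag{1.1}
$$

The bound is the best possible for every $\Gamma$ and $\pi$. For example, true ratios of at most 3 and $\pi=0.1$ allow reported ratios arbitrarily close to 900. The same theorem bounds the distance from $\bar f$ to any approximately correct Cox model. When censoring is independent of the covariates, we show that the supremum of $\operatorname{osc}(\bar f)$ is within universal constant factors of

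$$
\log\Gamma+\min\Big\{\Gamma-1,\ \sqrt{(\Gamma-1)\log(1/\pi)}\Big\}. \tag{1.2}
$$

These are worst-case statements about the unrestricted target. They cover saturated models, but not minimizers over arbitrary linear spans.

The equations for $\bar f$ form a matrix scaling problem in the sense of Csiszár (1975), with kernel $P(Y\ge t\mid X=x)$. The difficulty is that $\pi$ bounds only the average of this kernel over $x$, so the kernel itself may be tiny or zero. We use instead the fact that risk sets are nested. We test the score equation against a potential and sweep through its level sets, as Kelner and Maymounkov (2011) did for electrical flows. Our potential is built from the expectiles of Newey and Powell (1987), and the exact constant comes from an inequality for ranks in nested sets.

Section 2 lists the assumptions. Section 3.1 proves (1.1), its sharpness and a margin condition. Section 3.2 proves (1.2).

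## 2. Assumptions

Assumption A is the usual condition of independent censoring. Assumption B corresponds to Assumption E of Kong and Nan (2012). Assumption C takes the place of the Cox model. Assumption D is used only in Section 3.2.

**Assumption A.** Given $X$, the times $T$ and $C$ are independent, and $T$ has a jointly measurable hazard $\lambda(t\mid X)$.

**Assumption B.** $0<C\le\tau<\infty$, and $P(Y\ge\tau)\ge\pi$ for a constant $\pi\in(0,1)$.

**Assumption C.** There are a constant $\Gamma>1$, a bounded function $f_0$ and a positive integrable function $\lambda_0$ on $[0,\tau]$ such that

$$
\lambda_0(t)e^{f_0(x)}\le\lambda(t\mid x)\le\Gamma\lambda_0(t)e^{f_0(x)}\qquad\text{for all }x\text{ and }t\le\tau .
$$

**Assumption D.** $C$ is independent of $(T,X)$.

With $f_0=0$, Assumption C says that no hazard ratio exceeds $\Gamma$. With general $f_0$, the constant $\Gamma$ measures the departure from a Cox model. Let $P_0$ be the probability measure with $dP_0/dP$ proportional to $e^{f_0(X)}$, and write

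$$
\delta=\Gamma-1,\qquad \rho=\log(1/\pi),\qquad \pi_0=P_0(Y\ge\tau),\qquad K=\Gamma^2\pi_0^{-\delta}.
$$

If $f_0=0$, then $\pi_0\ge\pi$.

Put $R(t\mid x)=P(Y\ge t\mid X=x)$ and $H(t)=P(Y\le t,\Delta=1)$. Assumption A gives

$$
P(Y\in dt,\Delta=1\mid X=x)=R(t\mid x)\lambda(t\mid x)\,dt . \tag{2.1}
$$

Hence $H$ has a positive density on $[0,\tau]$. Since $Y>0$, we have $R(t\mid x)\to1$ as $t\downarrow0$, apart from a null set of $x$ that we discard. Time integrals without limits are over $[0,\tau]$.

For bounded $f$, define the fitted baseline and the mean residual by

$$
d\Lambda_f(t)=\frac{dH(t)}{\mu(t;f)},\qquad r_f(x)=P(\Delta=1\mid X=x)-e^{f(x)}\int R(t\mid x)\,d\Lambda_f(t).
$$

Fubini's theorem and differentiation under the integral show that, for bounded $g$,

$$
Er_f(X)=0,\qquad \frac{d}{ds}l(f+sg)\Big|_{s=0}=-E\{r_f(X)g(X)\}. \tag{2.2}
$$

## 3. Main results

### 3.1. Covariate-dependent censoring

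Assumptions A–C are in force in this subsection. We first check that a solution of the score equation is the target.

**Lemma 3.1.** *If $\bar f$ is bounded and $r_{\bar f}=0$ almost surely, then $\bar f$ minimizes $l$ over $\mathbf F$. Any other minimizer differs from it by an almost sure constant.*

*Proof.* Let $\bar P_t$ have density $R(t\mid x)e^{\bar f(x)}/\mu(t;\bar f)$ with respect to the law of $X$. The equation $r_{\bar f}=0$ says that $\int\bar P_t\,dH(t)=P(X\in\cdot\,,\Delta=1)$. Thus for $f=\bar f+g\in\mathbf F$,

$$
l(f)-l(\bar f)=\int\{\log\bar P_te^g-\bar P_tg\}\,dH(t). \tag{3.1}
$$

This is nonnegative by Jensen's inequality. If it is zero, then for almost every $t$ the function $g$ is almost surely constant on $\{x:R(t\mid x)>0\}$. These sets increase to $\mathscr X$ as $t\downarrow0$. ∎

The next two lemmas concern only nested sets. Let $Q$ be any law of a pair $(\xi,Y)\in[0,1]\times[0,\tau]$ for which $\rho_Q=-\log Q(Y\ge\tau)$ is finite. A *split* is a pair of events

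$$
B^+=\{\xi>c,\ Y\ge t\},\qquad B^-=\{\xi\le c,\ Y\ge t\},
$$

both of positive probability, where $c\in[0,1]$ and $t\in[0,\tau]$. We seek a single monotone function of $\xi$ that separates the two halves of every split.

**Lemma 3.2.** *There is a nondecreasing $g:[0,1]\to[0,2+\rho_Q]$ such that*

$$
E_Q\{g(\xi)\mid B^+\}-E_Q\{g(\xi)\mid B^-\}\ge1\quad\text{for every split}, \tag{3.2}
$$

$$
E_Qg(\xi)-E_Q\{g(\xi)\mid Y\ge\tau\}\le\rho_Q . \tag{3.3}
$$

*Proof.* All expectations are under $Q$. Let $m_t=Q(Y\ge t)$. The randomized probability integral transform of $-Y$ is a uniform variable $U$ such that $\{Y\ge t\}=\{U\le m_t\}$ almost surely for each $t$. Define the nonincreasing function

$$
\kappa(u)=\begin{cases}2/m_\tau,&u\le m_\tau,\\ 1/u,&u>m_\tau.\end{cases}
$$

It satisfies

$$
\int_0^1\kappa(u)\,du=2+\rho_Q,\qquad \int_0^m u\kappa(u)\,du=m\quad(m_\tau\le m\le1). \tag{3.4}
$$

Let $s(y,z)=1(y<z)+\frac12 1(y=z)$, and set

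$$
g(z)=E\{\kappa(U)s(\xi,z)\}.
$$

Then $g$ is nondecreasing and has the stated range.

For an event $B$, write $F_B(z)=E\{s(\xi,z)\mid B\}$. Since $s(y,z)+s(z,y)=1$,

$$
E\{g(\xi)\mid B\}=E\big[\kappa(U)\{1-F_B(\xi)\}\big]. \tag{3.5}
$$

Breaking ties with a further independent uniform variable turns the midrank $F_B(\xi)$ into a variable $Z_B$. This variable is uniform on $(0,1)$ given $B$, and $E(Z_B\mid\xi,Y,U)=F_B(\xi)$.

Fix a split. The function $F_{B^-}-F_{B^+}$ equals $F_{B^-}$ on $[0,c]$ and $1-F_{B^+}$ on $(c,1]$, so it is nonnegative. Put $Z=Z_{B^-}$ on $B^-$ and $Z=1-Z_{B^+}$ on $B^+$. By (3.5), the left side of (3.2) is at least $E\{\kappa(U)Z;\,U\le m_t\}$. Given $U\le m_t$, both $Z$ and $U/m_t$ are uniform. Since $\kappa$ is nonincreasing, the rearrangement inequality shows that this expectation is smallest when $Z=U/m_t$. It is therefore at least

$$
\frac1{m_t}\int_0^{m_t}u\kappa(u)\,du=1 .
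$$

This proves (3.2).

Next take $B$ in (3.5) to be the whole space. The opposite rearrangement gives

$$
Eg(\xi)\le\int_0^1\kappa(u)(1-u)\,du=1+\rho_Q .
$$

Finally take $B=\{Y\ge\tau\}$. Restricting the right side of (3.5) to $B$ gives $E\{g(\xi)\mid B\}\ge(2/m_\tau)(m_\tau/2)=1$. This proves (3.3). ∎

We pass from differences to ratios by repeated small exponential tilts. Inequality (3.3) controls how much mass the last risk set loses at each tilt.

**Lemma 3.3.** *For every $K'>\Gamma^2e^{\delta\rho_Q}$ there is a nondecreasing $V:[0,1]\to[1,K']$ such that, for every split,*

$$
E_Q\{V(\xi)\mid B^+\}\ge\Gamma\,E_Q\{V(\xi)\mid B^-\}.
$$

*Proof.* Choose $\gamma>\log\Gamma$ with $2\gamma+(e^\gamma-1)\rho_Q<\log K'$. Put $c_0=(3+e^\gamma\rho_Q)^2/8$ and $\epsilon=\gamma/N$, where the integer $N$ is so large that $e^\gamma c_0\epsilon\le1$.

Start from $Q_0=Q$. Given $Q_j$, let $g_j$ be the function from Lemma 3.2, and let $dQ_{j+1}$ be proportional to $e^{\epsilon g_j(\xi)}dQ_j$. These measures are equivalent, so they have the same splits. Write $\rho_j=\rho_{Q_j}$ and $E_j=E_{Q_j}$. Jensen's inequality and the lemma of Hoeffding (1963) give, for any event $B$ of positive probability,

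$$
0\le\log E_j(e^{\epsilon g_j}\mid B)-\epsilon E_j(g_j\mid B)\le\epsilon^2(2+\rho_j)^2/8. \tag{3.6}
$$

We claim that

$$
\rho_j+c_0\epsilon\le(1+\epsilon)^j(\rho_Q+c_0\epsilon),\qquad 0\le j\le N. \tag{3.7}
$$

This holds for $j=0$. If it holds for $j$, then $\rho_j\le e^\gamma\rho_Q+1$, so the last term in (3.6) is at most $c_0\epsilon^2$. By (3.3),

$$
\rho_{j+1}=\rho_j+\log E_je^{\epsilon g_j}-\log E_j(e^{\epsilon g_j}\mid Y\ge\tau)\le(1+\epsilon)\rho_j+c_0\epsilon^2 ,
$$

which gives (3.7) for $j+1$.

Now set $V=\exp(\epsilon\sum_{j<N}g_j)$. Summing (3.7), we obtain

$$
0\le\log V\le2\gamma+(e^\gamma-1)(\rho_Q+c_0\epsilon).
$$

Also $E_Q(V\mid B)=\prod_{j<N}E_j(e^{\epsilon g_j}\mid B)$ by telescoping. Hence (3.2) and (3.6) give

$$
\log\frac{E_Q(V\mid B^+)}{E_Q(V\mid B^-)}\ge N(\epsilon-c_0\epsilon^2)=\gamma(1-c_0\epsilon).
$$

Both requirements on $V$ hold when $N$ is large. ∎

The following a priori bound needs only a one-sided score condition. This will let us apply it before the target is known to exist.

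**Lemma 3.4.** *Let $f\ge f_0$ be bounded, and suppose that $r_f\ge0$ almost surely on $\{f>f_0\}$. Then $\operatorname{osc}(f-f_0)\le\log K$.*

*Proof.* Put $w=e^{f-f_0}\ge1$ and $\Lambda=\Lambda_f$. We may assume that $w$ is not almost surely constant. Take

$$
\operatorname{ess\,inf}w<a_0<a_1<\operatorname{ess\,sup}w,\qquad D_0=\{w\le a_0\},\qquad D_1=\{w\ge a_1\}.
$$

It suffices to prove $a_1/a_0\le K$. Write $\nu_t(u)=E\{R(t\mid X)e^{f_0(X)}u(X)\}$.

We first construct a potential. For measurable $\phi:\mathscr X\to[0,1]$, let the expectile $\psi_\phi(t)\in[0,1]$ be the solution $\psi$ of

$$
\Gamma\,\nu_t\{(\phi-\psi)_+\}=\nu_t\{(\psi-\phi)_+\}. \tag{3.8}
$$

The left side minus the right side is continuous and strictly decreasing in $\psi$, and nondecreasing in $\phi$. Thus $\psi_\phi(t)$ is well defined, measurable in $t$ and nondecreasing in $\phi$. By dominated convergence it is continuous along monotone sequences of $\phi$.

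Let $\mathcal T\phi$ equal 0 on $D_0$ and 1 on $D_1$. Elsewhere, set

$$
\mathcal T\phi(x)=\frac{\int R(t\mid x)\psi_\phi(t)\,d\Lambda(t)}{\int R(t\mid x)\,d\Lambda(t)} .
$$

The iterates $\mathcal T^n0$ increase to a fixed point $\phi$. Write $\psi=\psi_\phi$ and

$$
j(x)=e^{f_0(x)}\int R(t\mid x)\{\phi(x)-\psi(t)\}\,d\Lambda(t).
$$

Then $j\ge0$ on $D_1$, $j\le0$ on $D_0$, and $j=0$ elsewhere. Let $J_1=E(j;D_1)$ and $J_0=-E(j;D_0)$. For small $t$, both $D_0$ and $D_1$ have positive $\nu_t$-measure, so $\psi(t)<1$ by (3.8). Hence $J_1>0$. For any bounded $u$,

$$
E(uj)=\int\nu_t\big[u\{\phi-\psi(t)\}\big]\,d\Lambda(t). \tag{3.9}
$$

We apply (3.9) twice. First take $u=w$. We have $\phi r_f\ge0$ almost surely, because $\phi=0$ on $D_0$ and $f>f_0$ outside $D_0$. By (2.1), Assumption C and (3.8),

$$
\begin{aligned}
E(wj)&=E[\Delta\{\phi(X)-\psi(Y)\}]-E(\phi r_f)\\
&\le\int E\big[R(t\mid X)\lambda(t\mid X)\{\phi(X)-\psi(t)\}\big]\,dt\\
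&\le\int\lambda_0(t)\big[\Gamma\nu_t\{(\phi-\psi(t))_+\}-\nu_t\{(\psi(t)-\phi)_+\}\big]\,dt=0 .
\end{aligned}
$$

Since $E(wj)\ge a_1J_1-a_0J_0$, it follows that

$$
a_1J_1\le a_0J_0. \tag{3.10}
$$

Second, fix $K'>K$. Let $V$ be given by Lemma 3.3 for the law of $(\xi,Y)=(\phi(X),Y)$ under $P_0$, and take $u=V(\phi)$. We show that the integrand in (3.9) is nonnegative for each $t$.

If both sides of (3.8) vanish, the integrand is zero. Otherwise $c=\psi(t)$ and $t$ define a split. Let $V^\pm$ be the $P_0$-mean of $V(\xi)$ given $B^\pm$. On each half of the split, $V(\xi)$ and $\xi-c$ have nonnegative covariance, since both are nondecreasing in $\xi$. Therefore

$$
\begin{aligned}
\nu_t\{V(\phi)(\phi-c)\}&\ge V^+\nu_t\{(\phi-c)_+\}-V^-\nu_t\{(c-\phi)_+\}\\
&=(V^+-\Gamma V^-)\,\nu_t\{(\phi-c)_+\}\ge0 .
\end{aligned}
$$

Thus $V(1)J_1-V(0)J_0\ge0$, and so $J_0\le K'J_1$. Together with (3.10), this gives $a_1/a_0\le K'$. Let $K'\downarrow K$. ∎

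We can now prove the main theorem.

**Theorem 3.1.**

*(a) Under Assumptions A–C, the target $\bar f$ exists, is unique up to an additive constant, and satisfies $r_{\bar f}=0$ almost surely. Moreover,*

$$
\operatorname{osc}(\bar f-f_0)\le2\log\Gamma+(\Gamma-1)\log(1/\pi_0).
$$

*(b) For every $\Gamma>1$ and $\pi\in(0,1)$, the supremum of $\exp\{\operatorname{osc}(\bar f)\}$ over all laws satisfying Assumptions A–C with $f_0=0$ equals $\Gamma^2\pi^{1-\Gamma}$. It is approached by laws under which $X$ takes finitely many values.*

*Proof.* (a) Fix $L>\log K$. The set $\{f:f_0\le f\le f_0+L\}$ is closed, bounded and convex in $L_2$ of the law of $X$. On this set $\mu(t;f)$ is bounded away from zero, and $l$ is convex and continuous. Hence $l$ attains its minimum over the set at some $f$.

By (2.2), almost surely $r_f\ge0$ on $\{f>f_0\}$ and $r_f\le0$ on $\{f<f_0+L\}$. Lemma 3.4 gives $\operatorname{osc}(f-f_0)\le\log K<L$. One of these two sets therefore has probability one, and $r_f$ has a constant sign. Since $Er_f=0$, we get $r_f=0$ almost surely. Lemma 3.1 completes the proof of (a).

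(b) The upper bound follows from (a). For the lower bound, let $X$ take the values $1,\dots,k$ with positive probabilities $p_1,\dots,p_k$, where $k\ge4$. Put $M_i=\sum_{j\ge i}p_j$, and suppose that $M_{k-1}>\pi$. Let $\tau=k-1$ and $C=X\wedge\tau$. For $t\in(i-1,i]$ and $1\le i\le k-1$, set

$$
\lambda(t\mid x)=\epsilon^{k-i}\{1+\delta\,1(x=i)\}.
$$

Thus each group $i<k$ has its hazard multiplied by $\Gamma$ in the last period before it is censored. Assumptions A–C hold with $f_0=0$ for all small $\epsilon$.

Let $w_i=e^{\bar f(i)}$, normalized by $w_k=1$, and let $W_i=\sum_{j\ge i}p_jw_j$. By (a), $(w_1,\dots,w_k)$ stays in a compact subset of $(0,\infty)^k$ as $\epsilon\downarrow0$. Pass to a convergent subsequence. We have $R(t\mid i)\to1(t\le i)$ uniformly on $[0,\tau]$. Dividing the equation $r_{\bar f}(i)=0$ by $\epsilon^{k-i}$, we find that only period $i$ contributes in the limit, and

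$$
\Gamma=w_i\,\frac{\Gamma p_i+M_{i+1}}{p_iw_i+W_{i+1}},\qquad 1\le i\le k-1 .
$$

It follows that

$$
w_i=\Gamma\,\frac{W_{i+1}}{M_{i+1}},\qquad \frac{W_i}{M_i}=\frac{W_{i+1}}{M_{i+1}}\Big(\Gamma-\delta\frac{M_{i+1}}{M_i}\Big).
$$

Since $W_k/M_k=w_k$,

$$
\frac{w_1}{w_k}=\Gamma\prod_{i=2}^{k-1}\Big(\Gamma-\delta\frac{M_{i+1}}{M_i}\Big).
$$

Now let $M_k\to0$ and $M_i\to\pi^{(i-2)/(k-3)}$ for $2\le i\le k-1$, keeping $M_{k-1}>\pi$. The ratio tends to

$$
\Gamma^2\big\{1+\delta\big(1-\pi^{1/(k-3)}\big)\big\}^{k-3}. \tag{3.11}
$$

As $k\to\infty$, this converges to $\Gamma^2\pi^{-\delta}$. ∎

The example uses rare events and a steeply rising baseline hazard, but it does not need many groups. For $\Gamma=3$, $\pi=0.1$ and $k=5$, expression (3.11) already exceeds 50. If group 1 is instead given the hazard of group $k$, the same calculation yields $w_1=W_2/M_2$. Two groups with identical survival distributions can therefore receive a hazard ratio arbitrarily close to $\Gamma\pi^{1-\Gamma}$.

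When $X$ takes $k$ values, $\phi$ takes at most $k$ values. The proof of Lemma 3.4 may then use $V=1,\Gamma,\Gamma^2,\dots$ on these values in increasing order. This gives $\operatorname{osc}(\bar f-f_0)\le(k-1)\log\Gamma$. For $k=2$ this is the classical bound, and for $k\ge4$ it is sharp as $\pi\downarrow0$ by (3.11).

Theorem 3.1 also yields a margin condition of the kind postulated in Assumption B of Kong and Nan (2012). A variance appears in place of a squared norm because $l$ ignores constants.

**Corollary 3.1.** *Under Assumptions A–C, every $f$ with $\|f-\bar f\|_\infty\le\eta$ satisfies*

$$
\mathcal E(f)\ge\frac{P(\Delta=1)\,\pi_0^{\Gamma}}{2\Gamma^2e^{2\eta}}\operatorname{Var}_{P_0}\{f(X)-\bar f(X)\mid Y\ge\tau\}.
$$

*Proof.* Let $g=f-\bar f$. The integrand in (3.1) equals $\int_0^1(1-s)\operatorname{Var}_{t,s}(g)\,ds$, where the variance is taken under the density

$$
\frac{R(t\mid x)e^{\bar f(x)+sg(x)}}{\mu(t;\bar f+sg)}\ \ge\ \frac{\pi_0}{Ke^{2\eta}}\cdot\frac{R(\tau\mid x)e^{f_0(x)}}{\mu(\tau;f_0)} .
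$$

The last fraction is the density of $X$ given $Y\ge\tau$ under $P_0$. A variance is a minimum of mean squares, so the same inequality holds between the two variances. Integrate over $s$ and $dH$. ∎

There is also a consequence for the lasso bounds themselves. Kong and Nan (2012) require a predictor with $e^{|f_\theta|}\le U_m$ and $\|f_\theta-\bar f\|_\infty\le\eta$, and their tuning parameter has a term proportional to $U_m^2$. For the unrestricted target, these conditions can hold throughout the class in Theorem 3.1(b) only if $U_m^2\ge e^{-2\eta}\Gamma^2\pi^{1-\Gamma}$.

### 3.2. Covariate-independent censoring

We now add Assumption D and take $f_0=0$. The loss is unchanged by a continuous, strictly increasing change of time. For the upper bounds we may therefore suppose that $\lambda_0=1$, so that $1\le\lambda(t\mid x)\le\Gamma$.

Let $S(t\mid x)=P(T>t\mid X=x)$, $G(t)=P(C\ge t)$ and $w=e^{\bar f}$, and put

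$$
A(t)=\int_0^{t\wedge\tau}G\,d\Lambda_{\bar f}.
$$

Note that $G=0$ after $\tau$ and that $R=GS$. The equation $r_{\bar f}=0$ and the definition of $\Lambda_{\bar f}$ become, respectively,

$$
E\{G(T)\mid X\}=w(X)\,E\{A(T)\mid X\}, \tag{3.12}
$$

$$
E\{G(T);\,T\le t\}=E\{w(X)A(T\wedge t)\},\qquad t\le\tau. \tag{3.13}
$$

We compare each subject with a hypothetical one whose hazard is 1 before time $t$ and $\Gamma$ afterwards. For that subject, write $EG(T)=p_t=p_t^-+p_t^+$ and $EA(T)=q_t=q_t^-+q_t^+$, where

$$
p_t^-=\int_0^te^{-u}G(u)\,du,\qquad p_t^+=\int_t^\tau\Gamma e^{\delta t-\Gamma u}G(u)\,du,
$$

$$
q_t^-=\int_0^te^{-u}\,dA(u),\qquad q_t^+=\int_t^\tau e^{\delta t-\Gamma u}\,dA(u).
$$

Raising a hazard raises $EG(T)$ and lowers $EA(T)$, because $G$ is nonincreasing and $A$ is nondecreasing. Thus (3.12) gives $p_\tau/q_\tau\le w\le p_0/q_0$, and

$$
\operatorname{osc}(\bar f)\le\log\frac{p_0}{p_\tau}+\log\frac{q_\tau}{q_0}. \tag{3.14}
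$$

**Lemma 3.5.** *Under Assumptions A–D with $f_0=0$, we have $\operatorname{osc}(\bar f)\le\Gamma-1$.*

*Proof.* Fix $t\in(0,\tau)$. Let $p^-(x)$ and $p^+(x)$ be the integrals of $G(u)S(u\mid x)\lambda(u\mid x)\,du$ over $[0,t]$ and $(t,\tau]$. Let $q^-(x)$ and $q^+(x)$ be the corresponding integrals of $S(u\mid x)\,dA(u)$.

By (3.13), $Ep^-(X)=E\{w(X)q^-(X)\}$. So there is an $x$ at which (3.12) holds and $p^-(x)\le w(x)q^-(x)$. At this $x$ we also have $p^+(x)\ge w(x)q^+(x)$, and hence

$$
q^+(x)p^-(x)\le p^+(x)q^-(x).
$$

The bound $\lambda\ge1$ on $[0,t]$ gives $p^-(x)\ge p_t^-$ and $q^-(x)\le q_t^-$. Conditioning on $T>t$ and using $\lambda\le\Gamma$ gives

$$
p^+(x)\le e^tS(t\mid x)\,p_t^+,\qquad q^+(x)\ge e^tS(t\mid x)\,q_t^+ .
$$

Therefore $q_t^+p_t^-\le p_t^+q_t^-$, that is, $q_t^+/q_t\le p_t^+/p_t$.

The functions $p_t$ and $q_t$ are positive and absolutely continuous in $t$. Their derivatives are $q_t'=\delta q_t^+$ and $p_t'=\delta\{p_t^+-e^{-t}G(t)\}$ almost everywhere. Since $p_t\ge p_\tau=\int e^{-t}G(t)\,dt$, (3.14) gives

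$$
\operatorname{osc}(\bar f)\le\int\Big(\frac{q_t'}{q_t}-\frac{p_t'}{p_t}\Big)dt\le\delta\int\frac{e^{-t}G(t)}{p_t}\,dt\le\delta .\qquad∎
$$

This bound does not involve $\pi$. The next one improves on it for large $\Gamma$ when many subjects survive.

**Lemma 3.6.** *Under Assumptions A–D with $f_0=0$, we have $\operatorname{osc}(\bar f)\le\log\Gamma+2\sqrt{\delta\rho}+\rho$.*

*Proof.* Fix $t\in(0,\tau)$, and put

$$
D=G(T)-w(X)A(T),\qquad z=w(X)A(t)/G(t).
$$

By (3.12), $E(D\mid X)=0$. Combining this with (3.13),

$$
G(t)E(z;\,T>t)=E(D;\,T\le t)=E(D;\,T\le t,\,z\le1)-E(D;\,T>t,\,z>1).
$$

By monotonicity, $D\ge G(t)(1-z)$ on $\{T\le t\}$ and $D\le G(t)(1-z)$ on $\{T>t\}$. Also $P(T\le t\mid X)\ge(e^t-1)P(T>t\mid X)$, because $\lambda\ge1$. Hence

$$
E(z;\,T>t)\ge E\{(1-z)_+;\,T\le t\}\ge(e^t-1)E(1-z;\,T>t).
$$

This rearranges to $E(z\mid T>t)\ge1-e^{-t}\ge t/(1+t)$.

Let $\bar\lambda$ be the marginal hazard of $T$. Assumption B gives $\int\bar\lambda(t)\,dt\le\rho$. Differentiating (3.13) shows that, for almost every $t$,

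$$
\frac{A'(t)}{A(t)}=\frac{\bar\lambda(t)}{E(z\mid T>t)}\le\Big(1+\frac1t\Big)\bar\lambda(t).
$$

Thus $\log\{A(\tau)/A(s)\}\le\rho+\rho/s$ for $0<s<\tau$. From the definitions,

$$
q_0\ge e^{-\delta s}q_s^-,\qquad q_s^-\ge e^{-s}A(s),\qquad q_\tau\le q_s^-+e^{-s}\{A(\tau)-A(s)\}.
$$

It follows that $q_\tau/q_0\le e^{\delta s}A(\tau)/A(s)$, and so

$$
\log(q_\tau/q_0)\le\delta s+\rho/s+\rho .
$$

This inequality also holds for $s\ge\tau$, since $q_\tau\le e^{\delta\tau}q_0$. Take $s=\sqrt{\rho/\delta}$ and use $p_0\le\Gamma p_\tau$ in (3.14). ∎

For the lower bound we use a population in which the covariate records the time at which a subject's hazard jumps upward. Nobody is censored before the end of the study.

**Lemma 3.7.** *Suppose that $1\le\tau\le\delta/8$ and $\tau e^{\tau/8}\ge\delta$. There is a law with $C\equiv\tau$ that satisfies Assumptions A–D with $f_0=0$ and $\pi=e^{-2\tau^2/\delta}$, and for which $\operatorname{osc}(\bar f)\ge\tau/8$.*

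*Proof.* Put $a=1/8$, $b=\tau/\delta\le1/8$ and $c=a+b\le1/4$. Let $X$ have density $be^{-bx}$ on $[0,\tau)$ and an atom of mass $e^{-b\tau}$ at $\tau$. Let

$$
\lambda(t\mid x)=\delta^{-1}+1(t>x).
$$

Assumption C holds with $\lambda_0=1/\delta$. On $[0,\tau]$ we have $R(t\mid x)=e^{-t/\delta}e^{-(t-x)_+}$, so

$$
P(Y\ge\tau)\ge e^{-b\tau-b}\ge e^{-2\tau^2/\delta}.
$$

We compare $e^{-\bar f}$ with the function $v$ given by $v(x)=e^{ax}$ for $x<\tau$ and $v(\tau)=e^{a\tau}/b$. Since $P(\Delta=1\mid X=\tau)=1-e^{-b}\le b$,

$$
P(\Delta=1\mid X=x)\,v(x)\le e^{ax},\qquad 0\le x\le\tau. \tag{3.15}
$$

By Theorem 3.1, $\bar f$ is bounded. Choose its additive constant so that $\operatorname{ess\,inf}(e^{-\bar f}/v)=1$. Then $e^{\bar f}\le1/v$, and

$$
\begin{aligned}
e^{t/\delta}\mu(t;\bar f)&\le b\int_0^te^{-cx-(t-x)}dx+b\int_t^\tau e^{-cx}dx+be^{-c\tau}\\
&\le\frac{be^{-ct}}{c(1-c)}\big\{1-(1-c)^2e^{-c(\tau-t)}\big\}.
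\end{aligned}
$$

On the other hand,

$$
e^{t/\delta}H'(t)\ge b\int_0^te^{-bx-(t-x)}dx=\frac{be^{-bt}}{1-b}\big\{1-e^{-(1-b)t}\big\}.
$$

Let $\beta=c(1-c)/(1-b)\le1/4$. Since $(1-c)^2\ge1/2$, these two bounds give

$$
\Lambda_{\bar f}'(t)\ge\ell(t)\big\{1-e^{-(1-b)t}\big\},\qquad \ell(t)=\beta e^{at}\big\{1+\tfrac12e^{-c(\tau-t)}\big\}.
$$

Fix $x\in[0,\tau]$ and put $y=\tau-x$. Keeping the second term of $\ell$ only for $t\le x$, we obtain

$$
\begin{aligned}
\int_{-\infty}^\tau e^{-(t-x)_+}\ell(t)\,dt&\ge\beta e^{ax}\Big\{\frac1a+\frac{1-e^{-(1-a)y}}{1-a}+\frac{e^{-cy}}{2(a+c)}\Big\}\\
&\ge\frac{\beta e^{ax}}{a(1-a)}\\
&=(1+8b)\Big\{1-\frac b{7(1-b)}\Big\}e^{ax}\ \ge\ (1+7b)e^{ax}.
\end{aligned}
$$

The second inequality uses $c\le1-a$ and $2(a+c)\le1-a$. Removing the negative times and restoring the factor $1-e^{-(1-b)t}$ costs at most

$$
\int_{-\infty}^0\ell(t)\,dt+\int_0^\tau\ell(t)e^{-(1-b)t}\,dt\le\frac{3\beta}2\Big(\frac1a+\frac1{1-c}\Big)<4 .
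$$

Since $e^{-t/\delta}\ge e^{-b}$ on $[0,\tau]$, every $x$ with $e^{ax}\ge1/b$ satisfies

$$
\int R(t\mid x)\,d\Lambda_{\bar f}(t)\ge e^{-b}(1+3b)e^{ax}.
$$

By $r_{\bar f}=0$ and (3.15), it follows that

$$
e^{-\bar f}/v\ge e^{-b}(1+3b)>1\quad\text{almost surely on }\{e^{aX}\ge1/b\}.
$$

This event contains the atom at $\tau$, by the hypothesis $\tau e^{\tau/8}\ge\delta$. The essential infimum 1 must therefore be approached on its complement, where $v<1/b$. Hence $\operatorname{ess\,inf}e^{-\bar f}\le1/b$. At the atom, $e^{-\bar f(\tau)}\ge v(\tau)=e^{\tau/8}/b$, and the result follows. ∎

**Theorem 3.2.** *Let $\omega(\Gamma,\pi)$ be the supremum of $\operatorname{osc}(\bar f)$ over all laws satisfying Assumptions A–D with $f_0=0$. For all $\Gamma>1$ and $\pi\in(0,1)$, with $\delta=\Gamma-1$ and $\rho=\log(1/\pi)$,*

$$
\max\Big\{\log\Gamma,\ \tfrac1{64}\min\big(\delta,\sqrt{\delta\rho}\,\big)\Big\}\ \le\ \omega(\Gamma,\pi)\ \le\ \min\Big\{\delta,\ \log\Gamma+3\sqrt{\delta\rho}\Big\}.
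$$

*The lower bound holds even if the supremum is restricted to laws with $C\equiv\tau$.*

*Proof.* Lemma 3.5 gives $\omega\le\delta$. If $\rho\ge\delta$, this also implies the second upper bound. If $\rho<\delta$, the second upper bound follows from Lemma 3.6, because $\rho\le\sqrt{\delta\rho}$.

Two groups with small constant hazards in the ratio $\Gamma$ show that $\omega\ge\log\Gamma$. Now put $\tau=\min(\delta,\sqrt{\delta\rho})/8$. If $\tau/8\le\log\Gamma$, the lower bound is already proved. Otherwise $\Gamma-1\ge8\tau>64\log\Gamma$, which forces $\Gamma>e$. Then $\tau>8$ and $\tau e^{\tau/8}>\Gamma>\delta$. Since also $2\tau^2/\delta\le\rho$, the law of Lemma 3.7 is admissible and gives $\omega\ge\tau/8$. ∎

For fixed $\pi$ and large $\Gamma$, the worst reported hazard ratio is thus $\exp\{\Theta(\sqrt\Gamma)\}$ under Assumption D, and $\exp\{\Theta(\Gamma)\}$ without it. If $\pi$ may be arbitrarily small, it is $\exp\{\Theta(\Gamma)\}$ even under Assumption D. We have not determined the best numerical constants in Theorem 3.2.
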